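# Robust Tensor Regression without Coercivity: Convergence and Escape to Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low tubal rank regression with a concave penalty is computed by reweighted singular value thresholding, whose convergence theory requires a coercive objective. Coercivity is lost when a bounded penalty such as SCAD or MCP meets a bounded loss, or when there are fewer samples than parameters. This paper asks for which designs the iterates converge nonetheless. We treat the usual regression losses and concave penalties, with step sizes bounded above and below. For almost every design, of any size, the estimator exists and the iterates converge to a stationary point for all responses and initial values. For designs that sample entries of a $d\times d\times d_3$ tensor, and the usual bounded penalties, we give a necessary and sufficient condition for such convergence. Under squared or Huber loss, each connected component of the sampling pattern must be a star or a rectangle of cosets of one subgroup of $\mathbb Z_{d_3}$. Under the correntropy loss, only stars are allowed. Finally, if $d\ge2$, all entries are observed and the tuning parameter exceeds an explicit level, then correntropy with SCAD or MCP sends an open set of initial values to infinity for almost every response.

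## 1 Introduction

The tubal rank [12] is a convenient measure of complexity for a coefficient tensor, because it is computed from matrix decompositions in the Fourier domain. Song, Liu, Lian and Zhao [19] combined concave penalties on these singular values with robust, possibly nonconvex, losses. They compute the estimator by reweighted thresholding and prove that the iterates converge when the objective is coercive.

The features that make this estimator attractive also destroy coercivity. A penalty levels off in order to leave large singular values unbiased, and a loss levels off in order to ignore gross outliers. Five of the six penalties in [19] are bounded. With any of them, the objective is coercive only if the loss is unbounded and there are at least as many samples as parameters. The theory therefore covers neither the high-dimensional regime nor the correntropy–MCP estimator, which performs best in most of the heavy-tailed simulations of [19]. In these cases it is not even clear that the estimator exists.

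We ask which designs keep the iterates from escaping to infinity. The answer is not governed by conditioning. Almost every design is safe, however undersampled it is, while the orthonormal design that observes every entry can be unsafe for almost every response.

### 1.1 Contributions

The results hold under Assumptions 1 and 2, which cover the three regression losses and six penalties of [19], and for step sizes bounded above and below.

(i) Outside the zero set of one polynomial in the design, the estimator exists and the algorithm converges from every initial value. The exceptional set does not depend on the responses, loss, penalty or tuning parameters, and the sample size is unrestricted (Theorems 1 and 2).

(ii) For the three losses and five bounded penalties, we determine exactly which sampling patterns guarantee convergence (Theorem 3). The only obstruction is a configuration of three observed entries. The proof rests on a matrix inequality, Lemma C.1, which may be of separate interest.

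(iii) Escape is not confined to contrived responses. For complete observation with $d\ge2$, rapidly saturating loss and penalty, and a tuning parameter above an explicit level, it occurs from an open set of initial values for almost every response (Theorem 4).

### 1.2 Related works

*1) Reweighted low rank algorithms.* The reweighted nuclear norm method [15] is analysed under coercivity, and the general Kurdyka–Łojasiewicz theory [1, 4] assumes bounded iterates. Mazumder, Saldana and Weng [16, Section 3.1.3] point out that boundedness is not evident for matrix completion with MCP. We know of no earlier result that decides it for almost all designs or classifies the sampling patterns.

*2) Descent without coercivity.* Josz [10] showed that, for smooth definable functions, gradient descent with small steps is bounded exactly when the gradient flow is. Boundedness has been verified for factorized matrix sensing under restricted isometry [11], and for factorized robust sensing under a nondegeneracy condition [5]. Those results concern a fixed rank and no spectral penalty. Meshulam's theorem [17, 2] says that relaxed projections onto finitely many affine subspaces stay bounded. Our problem resembles it, with low rank varieties in place of some subspaces.

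Lemma A.2 adapts the length estimates of Kurdyka [13] and D'Acunto and Kurdyka [7], together with the discrete arguments of [1, 10]. Deducing existence of a minimizer from bounded trajectories follows [11].

*3) Ill-posed low rank problems.* Rank-constrained completion and robust PCA may have no solution [9, 20], and a $2\times2$ matrix with three observed entries produces divergent gradient trajectories [11, Example 1]. That example is the source of our obstruction. We show that a twisted version of it is the only obstruction for the penalized tensor problem.

### 1.3 Organization and notation

Section 2 states the model and assumptions. Section 3 describes the algorithm and treats general designs, Section 4 treats sampling designs, and Section 5 concludes. All proofs are in the appendices.

Let $\mathbb T=\mathbb R^{d\times d\times d_3}$ and $p=d^2d_3$. Frontal slices are indexed by $s\in\mathbb Z_{d_3}$. With $\omega=e^{-2\pi\mathrm i/d_3}$, the Fourier slices of $\mathcal B$ are $\widetilde{\mathcal B}^{(l)}=\sum_s\omega^{ls}\mathcal B(:,:,s)$, with singular values $\sigma_{1l}\ge\dots\ge\sigma_{dl}$. The t-product $*$ multiplies Fourier slices, and $\mathcal B^{\mathsf T}$ takes their adjoints.

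We write $\|\cdot\|$ for the Frobenius norm. For complex matrices, $\langle M,M'\rangle=\operatorname{Re}\operatorname{tr}M^{\mathsf H}M'$. *Definable* means definable in the real exponential field, which is o-minimal [21]. This includes every piecewise formula built from rational functions, $\exp$ and $\log$.

## 2 Model and assumptions

### 2.1 Model

Given a design $\mathcal X_1,\dots,\mathcal X_n\in\mathbb T$ and real responses $y_1,\dots,y_n$, the estimator minimizes

$$F(\mathcal B)=L_n(\mathcal B)+\frac1{d_3}\sum_{j,l}\rho(\sigma_{jl}(\mathcal B)),\qquad L_n(\mathcal B)=\frac1n\sum_{i=1}^n\ell(y_i-\langle\mathcal X_i,\mathcal B\rangle).\tag{1}$$

Tuning parameters are absorbed in $\rho$ and $\ell$. No model is imposed on the responses. Matrix regression is the case $d_3=1$.

### 2.2 Assumption on the regularizer

**Assumption 1.** The function $\rho:[0,\infty)\to[0,\infty)$ is definable, concave and nondecreasing, with $\rho(0)=0$. Its derivative is $\mu$-Lipschitz on $[0,\infty)$, and $\rho'(0)>0$.

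A function $h$ *saturates* if $\bar h=\sup h<\infty$ and $\bar h-h(t)=O(1/t)$ as $t\to\infty$. It *saturates rapidly* if the difference is $o(1/t)$.

**Remark 1.** All six penalties of [19] satisfy Assumption 1. The SCAD, MCP, Laplace and ETP penalties saturate rapidly, the Geman penalty saturates, and the logarithmic penalty is unbounded.

### 2.3 Assumption on the loss

**Assumption 2.** The loss $\ell$ is definable and even, with $\ell(0)=0$. Its derivative is Lipschitz, and $\ell'(u)>0$ for $u>0$.

The squared and Huber losses satisfy this and are unbounded. The correntropy loss $\sigma^2(1-e^{-u^2/\sigma^2})$ satisfies it and saturates rapidly.

Let $C_l$ be a Lipschitz constant of $L_n'$. Then $F+\frac12(C_l+\mu)\|\cdot\|^2$ is convex (see Appendix A), so the usual subdifferentials of $F$ coincide. A point $\mathcal B$ is *stationary* if $0\in\partial F(\mathcal B)$.

## 3 Estimation algorithm and general designs

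### 3.1 Estimation algorithm

We recall the update of [19]. Put $\mathcal Z_k=\mathcal B_k-L_n'(\mathcal B_k)/\eta_k$ and $w_{jl}=\rho'(\sigma_{jl}(\mathcal B_k))$. Take ordered SVDs $\widetilde{\mathcal Z}_k^{(l)}=U_l\operatorname{diag}(z_{jl})V_l^{\mathsf H}$, conjugate symmetric in $l$, and set

$$\widetilde{\mathcal B}_{k+1}^{(l)}=U_l\operatorname{diag}\big((z_{jl}-w_{jl}/\eta_k)_+\big)V_l^{\mathsf H}.\tag{2}$$

The weights are nondecreasing in $j$. Hence [6, 15], $\mathcal B_{k+1}$ minimizes

$$\langle L_n'(\mathcal B_k),\mathcal B-\mathcal B_k\rangle+\frac{\eta_k}2\|\mathcal B-\mathcal B_k\|^2+\frac1{d_3}\sum_{j,l}w_{jl}\,\sigma_{jl}(\mathcal B).\tag{3}$$

For a fixed $\alpha\in(0,1)$, the step is accepted if

$$F(\mathcal B_{k+1})+\frac{\alpha\eta_k}2\|\mathcal B_{k+1}-\mathcal B_k\|^2\le F(\mathcal B_k).\tag{4}$$

By (3) and the concavity of $\rho$, this holds whenever $\eta_k\ge C_l/(1-\alpha)$.

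**Definition 1.** Fix $0<\eta_{\min}\le\eta_{\max}$ with $\eta_{\max}\ge C_l/(1-\alpha)$. A *run* is an infinite sequence satisfying (2) and (4) with all $\eta_k\in[\eta_{\min},\eta_{\max}]$. It *escapes* if $\|\mathcal B_k\|\to\infty$. The algorithm *converges globally* if every run, from every initial value, satisfies $\sum_k\|\mathcal B_{k+1}-\mathcal B_k\|<\infty$ and tends to a stationary point.

**Remark 2.** This covers the Barzilai–Borwein rule with backtracking used in [19], once the trial value is clipped below at $\eta_{\min}$. Some safeguard is needed, because the trial value can be negative for a nonconvex loss.

### 3.2 Convergence results

**Definition 2.** The design is *transversal* if there are no nonzero $\mathcal U,\mathcal A\in\mathbb T$ such that

$$\mathcal A\in\operatorname{span}\{\mathcal X_i:\langle\mathcal X_i,\mathcal U\rangle=0\},\qquad \mathcal U^{\mathsf T}*\mathcal A=\mathcal A*\mathcal U^{\mathsf T}=0.$$

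The last two equations say that $\mathcal A$ is normal at $\mathcal U$ to the tensors whose Fourier slices have the same ranks as those of $\mathcal U$. All subsets of the sample enter the condition, because a bounded loss can discard any observations.

**Theorem 1.** Under Assumptions 1 and 2, suppose that the design is transversal. Then, for all responses, the algorithm converges globally and $F$ attains its infimum.

**Theorem 2.** For all $n$, $d$ and $d_3$, the designs that are not transversal lie in the zero set of a nonzero polynomial on $\mathbb T^n$.

**Corollary 1.** Suppose that the design has a joint density, or is a uniformly random orthonormal system. With probability one, the conclusions of Theorem 1 hold simultaneously for all responses and all $\rho,\ell$ satisfying Assumptions 1 and 2.

**Remark 3.** Because the statement is simultaneous, it permits adversarial responses and data-driven tuning. It applies when $n<p$, and no restricted strong convexity is required.

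## 4 Sampling designs and specific examples

Now let the design consist of the unit tensors at the positions of a nonempty pattern $\Omega\subset[d]\times[d]\times\mathbb Z_{d_3}$. For $d\ge2$ such a design is never transversal. Indeed, one can take for $\mathcal A$ an observed unit tensor and for $\mathcal U$ a unit tensor in a different row and column. A different criterion is needed.

### 4.1 General results

**Definition 3.** A *corner* of $\Omega$ is a triple

$$(i,j,s_1),\ (i,j',s_2),\ (i',j,s_3)\in\Omega,\qquad i\ne i',\ j\ne j'.$$

It is *open* if $(i',j',s_2+s_3-s_1)\notin\Omega$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(a) Assume that $\Omega$ has no corner, or that $\ell$ is unbounded and $\Omega$ has no open corner. Then, for all responses, the algorithm converges globally and $F$ attains its infimum.

(b) Let $\rho$ saturate. Assume that $\Omega$ has an open corner, or that $\ell$ saturates and $\Omega$ has a corner. Then there are responses and an initial value from which every run escapes. If $d_3=1$, such initial values contain a nonempty open set.

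Thus, for each of the five bounded penalties, global convergence for all responses is equivalent to the following.

| Loss | Necessary and sufficient condition |
|---|---|
| Squared or Huber | $\Omega$ has no open corner |
| Correntropy | $\Omega$ has no corner |

These patterns can be listed. Put $K_{ij}=\{s:(i,j,s)\in\Omega\}$, and join row $i$ to column $j$ when $K_{ij}\neq\emptyset$. A connected component of this graph is a *star* if it has only one row or only one column. It is a *coset rectangle* if there are a subgroup $H\subset\mathbb Z_{d_3}$ and shifts $a_i,b_j$ such that $K_{ij}=H+a_i+b_j$ for all of its rows $i$ and columns $j$. Isolated vertices are ignored.

**Proposition 1.** The pattern has no corner if and only if every component is a star. It has no open corner if and only if every component is a star or a coset rectangle.

**Remark 4.** An escaping run is easily mistaken for a convergent one. Its objective values converge and its steps tend to zero, so a stopping rule based on step length is eventually triggered.

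### 4.2 Missing frontal slices

A nonempty set $K$ satisfies $K+K-K\subset K$ exactly when it is a coset of a subgroup. Theorem 3 therefore gives the following.

**Corollary 2.** Let $d\ge2$ and $\Omega=[d]\times[d]\times K$. Take the squared or Huber loss, and a saturating penalty satisfying Assumption 1. The algorithm converges globally for all responses if and only if $K$ is a coset of a subgroup of $\mathbb Z_{d_3}$.

For a tensor with three colour channels, observing one channel or all three is safe, and observing two is not.

### 4.3 Complete observation with a bounded loss

When all entries are observed, $F$ is coercive if either $\ell$ or $\rho$ is unbounded. If both are bounded, escape can occur for almost all data.

**Theorem 4.** Let $d\ge2$ and let $\Omega$ contain all $n=d^2d_3$ positions. Under Assumptions 1 and 2, suppose that $\ell$ and $\rho$ saturate rapidly and that

$$n\rho'(0)>d_3\sup|\ell'|.\tag{5}$$

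Then, for Lebesgue almost every response, there is a nonempty open set of initial values from which every run escapes.

**Remark 5.** In this normalization, a tuning level $\rho'(0)=c\sqrt{dd_3}/n$ satisfies (5) once $d/d_3>(\sup|\ell'|/c)^2$. Replacing the coordinate basis by a uniformly random orthonormal basis leaves the Gram matrix unchanged. By Corollary 1, it almost surely removes every escaping run.

## 5 Discussion

Coercivity can be dropped for almost every design, and for sampling designs it can be dropped exactly in the cases listed in Proposition 1. Several matters remain open. We do not bound the norm or the statistical error of the limit in Theorem 1. The escaping runs that we construct start far from the origin, and we do not show escape from the zero or least squares initial value.

The results also do not extend to the minimum distance logistic loss of [19]. Take $d=d_3=1$ and the nonseparable data $(x,y)=(1,1),(3,0)$. Then $L_n'(b)=-e^{-2b}(1+o(1))$ as $b\to\infty$. With MCP, every run from a large $b$ increases to infinity, and the same is true for all nearby designs. Classification therefore needs a separate theory.

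## Appendix A. Properties of runs

Call $(\mathcal B,\mathcal N)$ *aligned* if, for each $l$, we can write $\widetilde{\mathcal B}^{(l)}=UDV^{\mathsf H}$ and $\widetilde{\mathcal N}^{(l)}=UD'V^{\mathsf H}$ with $U,V$ unitary and $D,D'$ nonnegative diagonal. No ordering is required.

Aligned pairs form a closed set, by compactness of the unitary group, and either member may be multiplied by a positive scalar. They satisfy $\langle\mathcal B,\mathcal N\rangle\ge0$, with equality only if $\mathcal B^{\mathsf T}*\mathcal N=\mathcal N*\mathcal B^{\mathsf T}=0$.

We use the following result of Lewis [14]. If $\varphi$ is even and convex, then $M\mapsto\sum_j\varphi(\sigma_j(M))$ is convex. Moreover, $U\operatorname{diag}(\xi_j)V^{\mathsf H}$ is a subgradient at $U\operatorname{diag}(\sigma_j)V^{\mathsf H}$ whenever $\xi_j\in\partial\varphi(\sigma_j)$ for all $j$.

Taking $\varphi(t)=\rho(|t|)+\mu t^2/2$ gives the weak convexity stated in Section 2. In particular, $\mathcal G\in\partial F(\mathcal B)$ exactly when

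$$F(\mathcal B')\ge F(\mathcal B)+\langle\mathcal G,\mathcal B'-\mathcal B\rangle-\tfrac12(C_l+\mu)\|\mathcal B'-\mathcal B\|^2\quad\text{for all }\mathcal B'.\tag{A.1}$$

So $\partial F$ is locally bounded and has a closed, definable graph. Write $F_k=F(\mathcal B_k)$ and $\Delta_k=\|\mathcal B_{k+1}-\mathcal B_k\|$.

**Lemma A.1.** With $c_1=\alpha\eta_{\min}/2$ and $c_2=\eta_{\max}+C_l+\mu$, every run satisfies

$$F_k-F_{k+1}\ge c_1\Delta_k^2,\qquad \operatorname{dist}(0,\partial F(\mathcal B_{k+1}))\le c_2\Delta_k.$$

Also $\eta_k(\mathcal B_k-\mathcal B_{k+1})=L_n'(\mathcal B_k)+\Xi_k$, where $(\mathcal B_{k+1},\Xi_k)$ is aligned. In particular, $\Delta_k\le\sqrt{F_0/c_1}$, $\Delta_k\to0$, and all cluster points are stationary.

*Proof.* The first inequality follows from (4). The tensor $\Xi_k=\eta_k(\mathcal Z_k-\mathcal B_{k+1})$ has Fourier slices $U_l\operatorname{diag}(\min(\eta_kz_{jl},w_{jl}))V_l^{\mathsf H}$, so it is aligned with $\mathcal B_{k+1}$.

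The diagonal entries in (2) are nonincreasing, so they equal $\sigma_{jl}(\mathcal B_{k+1})$. Wherever such an entry is positive, the corresponding entry of $\Xi_k$ is $w_{jl}$; replace it by $\rho'(\sigma_{jl}(\mathcal B_{k+1}))$. The remaining entries lie in $[0,\rho'(0)]$. The resulting tensor $\Xi_k'$ is a subgradient of the penalty at $\mathcal B_{k+1}$.

Mirsky's inequality gives $\|\Xi_k'-\Xi_k\|\le\mu\Delta_k$. Hence $\|L_n'(\mathcal B_{k+1})+\Xi_k'\|\le c_2\Delta_k$. The last assertions follow from $F\ge0$ and the closedness of the graph of $\partial F$. ∎

We need three standard facts about o-minimal structures [8, Section 4].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals left after removing finitely many points, and the number of points is bounded uniformly over the family.

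**Lemma A.2.** The function $F$ takes finitely many values at stationary points. There is a constant $C_0$ such that, for all $R>0$ and all runs,

$$\max_{k\le K}\|\mathcal B_k\|\le R\quad\Longrightarrow\quad\sum_{k<K}\Delta_k\le C_0R.$$

*Proof.* If $\theta$ is a $C^1$ curve with $F(\theta(t))=t$, then (A.1), applied on both sides of $t$, gives

$$\langle\mathcal G,\theta'(t)\rangle=1\quad\text{for all }\mathcal G\in\partial F(\theta(t)).\tag{A.2}$$

If there were infinitely many stationary values, they would contain an interval. A definable selection would then give such a curve of stationary points, contradicting (A.2).

Let $J_R$ be the image under $F$ of the closed ball of radius $R$. For $t\in J_R$ put

$$m_R(t)=\min\{\|\mathcal G\|:\mathcal G\in\partial F(\mathcal B),\ \|\mathcal B\|\le R,\ F(\mathcal B)=t\}.$$

Select a minimizing $\mathcal B=\theta_R(t)$, definably in $(R,t)$. There is a set $E_R$ of at most $N_0$ points, containing the endpoints of $J_R$, between which $m_R$ and all coordinates of $\theta_R$ are $C^1$ and monotone. The number $N_0$ does not depend on $R$. By (A.2), $1/m_R\le\|\theta_R'\|$ off $E_R$, so

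$$\int_{J_R}\frac{dt}{m_R(t)}\le2pN_0R.$$

Suppose that $1\le k<K$, $\Delta_k>0$, and $[F_{k+1},F_k]$ misses $E_R$. By monotonicity and Lemma A.1, $m_R\le c_2\max(\Delta_{k-1},\Delta_k)$ on this interval. Therefore

$$I_k:=\int_{F_{k+1}}^{F_k}\frac{dt}{m_R(t)}\ge\frac{c_1\Delta_k^2}{c_2\max(\Delta_{k-1},\Delta_k)}.$$

Whichever term attains the maximum, it follows that $\Delta_k\le\frac12\Delta_{k-1}+(c_2/c_1)I_k$.

At most $2N_0+1$ other indices have $\Delta_k>0$, and each of them has $\Delta_k\le2R$. Summing gives the claim with $C_0=4pN_0c_2/c_1+4(2N_0+1)$. ∎

For $\mathcal U\in\mathbb T$, define the closed polyhedral cone

$$\mathscr C_{\mathcal U}=\Big\{\sum_ic_i\mathcal X_i:\ c_i\langle\mathcal X_i,\mathcal U\rangle\ge0\text{ for all }i\Big\}.$$

**Lemma A.3.** Either the algorithm converges globally and $F$ attains its infimum, or there are $\varepsilon>0$, unit-norm tensors $\mathcal U_k\to\mathcal U$, and tensors $\mathcal A_k\in\mathscr C_{\mathcal U}$ and $\mathcal N_k$ such that

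$$(\mathcal U_k,\mathcal N_k)\text{ is aligned},\qquad\|\mathcal A_k+\mathcal N_k\|=1,\qquad\langle\mathcal N_k,\mathcal U\rangle\le-\varepsilon.\tag{A.3}$$

In the second case, if $\ell$ is unbounded, then $\langle\mathcal X_i,\mathcal U\rangle=0$ for all $i$.

*Proof.* Suppose first that all runs are bounded. By Lemmas A.1 and A.2, they have finite length and stationary limits. A run starts from every point, so the least stationary value is $\inf F$.

Now take an unbounded run, and put $\varepsilon=1/(8C_0)$. Assume that, for some $R_0$,

$$\langle\mathcal B_k-\mathcal B_{k+1},\mathcal B_{k+1}\rangle\ge-2\varepsilon\Delta_k\|\mathcal B_{k+1}\|\quad\text{whenever }\|\mathcal B_{k+1}\|\ge R_0.\tag{A.4}$$

Then $\|\mathcal B_{k+1}\|^2-\|\mathcal B_k\|^2\le2\Delta_k(2\varepsilon\|\mathcal B_{k+1}\|+R_0)$ for all $k$. With $R=\max_{k\le K}\|\mathcal B_k\|$, Lemma A.2 gives

$$R^2\le\|\mathcal B_0\|^2+\tfrac12R^2+2C_0R_0R.$$

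This bounds $R$ independently of $K$, a contradiction.

Hence the inequality in (A.4) fails along a subsequence on which $\|\mathcal B_{k+1}\|\to\infty$, and necessarily $\Delta_k>0$ there. On this subsequence put

$$\mathcal U_k=\frac{\mathcal B_{k+1}}{\|\mathcal B_{k+1}\|},\qquad\mathcal A_k=\frac{L_n'(\mathcal B_k)}{\eta_k\Delta_k},\qquad\mathcal N_k=\frac{\Xi_k}{\eta_k\Delta_k}.$$

We may assume that $\mathcal U_k\to\mathcal U$. Then $\|\mathcal A_k+\mathcal N_k\|=1$, and eventually $\langle\mathcal A_k+\mathcal N_k,\mathcal U\rangle\le-\varepsilon$.

The steps are bounded, so $\mathcal B_k/\|\mathcal B_{k+1}\|\to\mathcal U$. If $\langle\mathcal X_i,\mathcal U\rangle\ne0$, the coefficient $\ell'(\langle\mathcal X_i,\mathcal B_k\rangle-y_i)$ therefore eventually has the sign of $\langle\mathcal X_i,\mathcal U\rangle$. Thus $\mathcal A_k\in\mathscr C_{\mathcal U}$ and $\langle\mathcal A_k,\mathcal U\rangle\ge0$, which proves (A.3).

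If $\ell$ is unbounded, then $L_n(\mathcal B_k)\le F_0$ bounds every $\langle\mathcal X_i,\mathcal B_k\rangle$. This gives the last assertion. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 1.** Suppose that (A.3) holds. If $\mathcal N_k$ is bounded, then

$$\langle\mathcal N_k,\mathcal U\rangle=\langle\mathcal N_k,\mathcal U_k\rangle+o(1)\ge o(1),$$

a contradiction.

Otherwise, along a subsequence, $\mathcal A_k/\|\mathcal N_k\|\to\mathcal A$ and $\mathcal N_k/\|\mathcal N_k\|\to-\mathcal A$, where $\|\mathcal A\|=1$. Since $\mathcal A\in\mathscr C_{\mathcal U}$, we have $\langle\mathcal A,\mathcal U\rangle\ge0$. Since $(\mathcal U,-\mathcal A)$ is aligned, we have $\langle\mathcal A,\mathcal U\rangle\le0$.

Equality in the first inequality puts $\mathcal A$ in the span of those $\mathcal X_i$ that are orthogonal to $\mathcal U$. Equality in the second gives $\mathcal U^{\mathsf T}*\mathcal A=\mathcal A*\mathcal U^{\mathsf T}=0$. This contradicts transversality, and Lemma A.3 completes the proof. ∎

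**Proof of Theorem 2.** Fix a nonempty $I\subset[n]$ of size $\nu$, and fix the ranks of the Fourier slices, not all zero. The tensors with these ranks form a semialgebraic manifold $\mathscr M$ that is invariant under scaling. Let $q$ be its dimension. Its tangent space $T_{\mathcal U}=\{\mathcal P*\mathcal U+\mathcal U*\mathcal Q:\mathcal P,\mathcal Q\in\mathbb T\}$ contains $\mathcal U$.

Consider the semialgebraic set of all $(\mathcal U,c,(\mathcal X_i)_{i\in I})$ such that

$$\mathcal U\in\mathscr M,\quad\|\mathcal U\|=1,\quad c\in S^{\nu-1},\quad\mathcal X_i\perp\mathcal U\ \ (i\in I),\quad\sum_{i\in I}c_i\mathcal X_i\perp T_{\mathcal U}.$$

For fixed $(\mathcal U,c)$, mix the $\mathcal X_i$ by an orthogonal matrix with first row $c$. The conditions then say that one tensor is orthogonal to $T_{\mathcal U}$ and the other $\nu-1$ are orthogonal to $\mathcal U$. These are $q+\nu-1$ independent linear equations. The whole set therefore has dimension

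$$(q-1)+(\nu-1)+\nu p-(q+\nu-1)=\nu p-1.$$

Its projection to $\mathbb T^\nu$ lies in a proper algebraic subset.

Any $\mathcal A$ as in Definition 2 is orthogonal to $T_{\mathcal U}$. So every design that is not transversal belongs to one of these finitely many projections. ∎

**Proof of Corollary 1.** A proper algebraic subset is Lebesgue null, which settles the first case.

Put $W_I=\operatorname{span}\{\mathcal X_i:i\in I\}$. Transversality says, for each $I$, that no nonzero $\mathcal A\in W_I$ and $\mathcal U\in W_I^\perp$ satisfy the two product equations. This condition depends only on $W_I$. That subspace has the same law under a uniformly random orthonormal design as under a standard Gaussian design. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3(a)

**Proof of Proposition 1.** Corners correspond to paths with three edges in the graph. A connected bipartite graph has no such path exactly when it is a star. A coset rectangle clearly has no open corner.

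Conversely, suppose that there is no open corner. Every path with three edges is then closed by a fourth edge, so each component is complete bipartite. In a component that is not a star,

$$K_{ij'}+K_{i'j}-K_{ij}\subset K_{i'j'}\qquad(i\ne i',\ j\ne j').$$

Any of the four sets can appear on the right. So all four have the same size, and the inclusion is an equality.

Write it as $X+Y+Z=W$, with $Z=-K_{ij}$, and let $H$ be the stabilizer of $W$. For all $y\in Y$ and $z\in Z$ we have $W=X+y+z$. Hence $H$ contains $Y-Y$ and $Z-Z$, and by symmetry $X-X$. Each of $X,Y,Z$ is a translate of $W$, so all four sets are cosets of $H$.

Any two positions of the component lie in a common $2\times2$ submatrix, so $H$ is the same throughout. Fixing one position $(i_0,j_0)$, we get $K_{ij}=K_{ij_0}+K_{i_0j}-K_{i_0j_0}$. This has the required form. ∎

The next inequality replaces transversality. Its proof uses the familiar representation of a pinching as an average over signs; see [3] for background on pinchings.

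**Lemma C.1.** Let $(P_g)$ be mutually orthogonal projections on $\mathbb C^m$, let $(Q_g)$ be another such family, and put $\Pi M=\sum_gP_gMQ_g$. Suppose that

$$B=\sum_a\sigma_au_av_a^{\mathsf H},\qquad N=\sum_a\xi_au_av_a^{\mathsf H},$$

where $(u_a)$ and $(v_a)$ are orthonormal bases and $\sigma_a,\xi_a\ge0$. Then

$$\langle N-\Pi N,B\rangle\ge-2m^2\,\|N-\Pi N\|\sqrt{\|B\|\,\|\Pi B\|}.$$

*Proof.* With independent uniform signs, let

$$S=\sum_g\epsilon_gP_g+\epsilon'\Big(I-\sum_gP_g\Big),\qquad T=\sum_g\epsilon_gQ_g+\epsilon''\Big(I-\sum_gQ_g\Big).$$

These matrices are Hermitian and unitary. They satisfy $\Pi M=\mathbb E[SMT]$ and $S(\Pi M)=(\Pi M)T$. Hence $\|SN-NT\|\le e:=2\|N-\Pi N\|$.

Put $p_{ab}=|u_a^{\mathsf H}Su_b|$ and $q_{ab}=|v_a^{\mathsf H}Tv_b|$. The $(a,b)$ and $(b,a)$ entries of $SN-NT$ give

$$\xi_bp_{ab}\le\xi_aq_{ab}+e,\qquad\xi_bq_{ab}\le\xi_ap_{ab}+e.$$

Therefore

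$$(\xi_b-\xi_a)\max(p_{ab},q_{ab})\le e.\tag{C.1}$$

Order the indices so that $\xi_1\ge\dots\ge\xi_m\ge\xi_{m+1}:=0$. Then $N=\sum_r\delta_rW_r$, where $\delta_r=\xi_r-\xi_{r+1}$ and $W_r=\sum_{b\le r}u_bv_b^{\mathsf H}$. For $\delta_r>0$ we bound $\phi_r=\langle W_r-\Pi W_r,B\rangle$ in two ways.

First, $\langle W_r,B\rangle\ge0$, so $\phi_r\ge-\sqrt m\,\|\Pi B\|$.

Second,

$$\phi_r=\mathbb E\sum_a\sigma_a\big(\mathbf 1_{a\le r}-\operatorname{Re}u_a^{\mathsf H}SW_rTv_a\big).$$

Terms with $a\le r$ are nonnegative, because $SW_rT$ is a contraction. For $a>r$, (C.1) gives

$$|u_a^{\mathsf H}SW_rTv_a|\le\sum_{b\le r}p_{ab}q_{ab}\le me^2/\delta_r^2.$$

Hence $\phi_r\ge-m^{3/2}\|B\|e^2/\delta_r^2$.

The geometric mean of the two bounds gives $\delta_r\phi_r\ge-me\sqrt{\|B\|\|\Pi B\|}$. Summing over $r$ proves the lemma. ∎

**Proof of Theorem 3(a).** Suppose that (A.3) holds. We derive a contradiction in three steps.

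*Step 1: block structure.* Represent a tensor $\mathcal B$ by the block circulant matrix with entries

$$B_{(i,s),(j,t)}=d_3^{-1/2}\,\mathcal B(i,j,s-t).$$

This map is an isometry. In the Fourier basis $(f_l)$ of $\mathbb C^{d_3}$, the matrix is block diagonal, with the scaled Fourier slices as its blocks. Aligned tensors therefore give matrices as in Lemma C.1. Denote the matrices of the tensors in (A.3) by $U_k,U,A_k,N_k$.

Using Proposition 1, attach pairs of projections $(P_g,Q_g)$ to the components as follows.

- For a star with row $i$ and column set $J$, and for each $l$, project onto the span of $e_i\otimes f_l$ and onto $\mathbb C^J\otimes f_l$. For a star with one column, exchange the roles of rows and columns.
- For a coset rectangle that is not a star, and for each coset $c$ of $H$, project onto the row coordinates $\{(i,s):s\in c+a_i\}$ and the column coordinates $\{(j,t):t\in c-b_j\}$. Here $i$ and $j$ range over the component.

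Let $\Pi$ be the associated map. It fixes every design matrix, so $\Pi A_k=A_k$. Consequently,

$$O_k:=N_k-\Pi N_k=(A_k+N_k)-\Pi(A_k+N_k)$$

is bounded.

Blocks of the second kind occur only when $\ell$ is unbounded, and they consist of observed entries. By Lemma A.3, $P_gUQ_g=0$ for these blocks. Thus $\mathscr G=\{g:P_gUQ_g\ne0\}$ contains only star blocks.

*Step 2: the blocks $P_gN_kQ_g$ with $g\in\mathscr G$ are bounded.* Suppose that $P_g=uu^{\mathsf H}$ has rank one; the other case follows by taking adjoints. Define the row vectors $b=u^{\mathsf H}U_kQ_g$ and $x=u^{\mathsf H}N_kQ_g$. The norm $\|b\|$ has a positive limit.

By alignment, $Q_gU_k^{\mathsf H}N_kQ_g$ is positive semidefinite. Since $N_kQ_g=P_gN_kQ_g+O_kQ_g$, this matrix equals $b^{\mathsf H}x+O(1)$.

Its Hermitian symmetry gives $b^{\mathsf H}x-x^{\mathsf H}b=O(1)$, and hence $\|b\|^2x=(bx^{\mathsf H})b+O(1)$. Its positivity shows that $bx^{\mathsf H}$ is within $O(1)$ of a nonnegative real number. Therefore

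$$P_gN_kQ_g=\tau_{gk}\,P_gU_kQ_g+O(1),\qquad\tau_{gk}\ge0.$$

It follows that

$$\langle N_k,U\rangle=\sum_{g\in\mathscr G}\tau_{gk}\langle P_gU_kQ_g,P_gUQ_g\rangle+O(1).$$

The inner products in the sum have positive limits, and the left side is negative by (A.3). So every $\tau_{gk}$ is bounded.

*Step 3: conclusion.* Let $\Pi_0$ use only the blocks outside $\mathscr G$. By Steps 1 and 2, $N_k-\Pi_0N_k$ is bounded. Also $\Pi_0U=0$, so $\Pi_0U_k\to0$. Lemma C.1 now gives

$$\langle N_k,U\rangle=\langle N_k-\Pi_0N_k,U_k\rangle+o(1)\ge-O\big(\|\Pi_0U_k\|^{1/2}\big)+o(1).$$

The right side tends to zero, contradicting (A.3). Lemma A.3 completes the proof. ∎

## Appendix D. Proofs of Theorems 3(b) and 4

**Lemma D.1.** Let $\mathscr R$ be closed, and suppose that $F_\infty=\inf_{\mathscr R}F$ is not attained on $\mathscr R$. For all sufficiently small $\varepsilon>0$, every run that stays in $\mathscr R$ and has $F_0<F_\infty+\varepsilon$ escapes.

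*Proof.* A cluster point would be stationary, with value in $(F_\infty,F_\infty+\varepsilon)$. By Lemma A.2, this interval contains no stationary value when $\varepsilon$ is small. ∎

**Proof of Theorem 3(b).** *Step 1: reduction to four entries.* Take a corner as in the theorem. Let $\mathbb V$ consist of the tensors supported on its three positions and on $(i',j',s_2+s_3-s_1)$. Call the four entries $a,b,c,t$, in that order, and put

$$M=\begin{pmatrix}a&b\\c&t\end{pmatrix}.$$

The $l$th Fourier slice vanishes outside rows $i,i'$ and columns $j,j'$, where it equals

$$\operatorname{diag}(\omega^{ls_1},\omega^{ls_3})\;M\;\operatorname{diag}(1,\omega^{l(s_2-s_1)}).\tag{D.1}$$

Assign the responses $-\delta,m,m$ to the corner, with $\delta,m>0$ chosen below, and zero to all other observed positions. Then $L_n'$ maps $\mathbb V$ into itself. Let $\chi=1$ if the fourth position is observed, and omit all terms containing $\chi$ otherwise. On $\mathbb V$, the objective is

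$$f(M)=g(a)+\frac{\ell(m-b)+\ell(m-c)+\chi\ell(t)}n+\rho(\sigma_1)+\rho(\sigma_2),\qquad g(a)=\frac{\ell(a+\delta)}n,$$

where $\sigma_1\ge\sigma_2$ are the singular values of $M$.

Put $F_\infty=g(0)+\bar\rho+\chi\bar\ell/n$. Then $f\to F_\infty$ when $(a,b,c)=(0,m,m)$ and $t\to\infty$. Since $\sigma_1\ge t$, saturation gives a constant $K$, independent of $\delta$ and $m$, such that

$$\bar\rho-\rho(\sigma_1)+\chi(\bar\ell-\ell(t))/n\le K/t\qquad(t\ge1).$$

*Step 2: a lower bound.* Let $w=\rho'(0)/2$. Choose $\delta$ so small that $\rho'(4\delta)\ge w$ and $|g'|\le w$ on $[-3\delta,\delta]$. Put $\kappa=\min_{[0,\delta]}g'\in(0,w]$, and choose $m>2\delta$ with $\kappa(m-2\delta)^2\ge K+2$.

Choose $\varepsilon_0\in(0,1)$ and $T\ge1/\varepsilon_0$ such that $\ell(\delta)+n(\varepsilon_0+K/T)<\ell(2\delta)$. If $t\ge T$ and $f(M)<F_\infty+\varepsilon_0$, then

$$|a+\delta|<2\delta,\qquad|b-m|<2\delta,\qquad|c-m|<2\delta.\tag{D.2}$$

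Put $e=bc/t>0$. We have $\sigma_1\sigma_2=t|a-e|$ and $t\le\sigma_1\le\|M\|=t+O(1/t)$. Hence $\sigma_2=|a-e|+O(t^{-2})$, which is at most $4\delta$ for large $T$. Therefore

$$\rho(\sigma_2)\ge w|a-e|-O(t^{-2}).$$

If $a\le0$, then $g(a)-g(0)+w|a-e|\ge we\ge\kappa e$. If $a>0$, the same expression is at least $\kappa a+\kappa|a-e|\ge\kappa e$. In both cases,

$$f-F_\infty\ge\kappa e-K/t-O(t^{-2})\ge2/t-O(t^{-2}).$$

After enlarging $T$, we obtain

$$f(M)\ge F_\infty+1/t\quad\text{whenever }t\ge T.\tag{D.3}$$

When $f(M)\ge F_\infty+\varepsilon_0$, this holds trivially because $T\ge1/\varepsilon_0$.

*Step 3: trapping.* Let $\mathscr R=\{\mathcal B\in\mathbb V:t\ge T\}$. Suppose that $\mathcal B_k\in\mathscr R$ and $F_k<F_\infty+\varepsilon$, where $\varepsilon\le\varepsilon_0$.

Since $\ell'^2\le C\ell$, the gradient $L_n'$ is bounded on this sublevel set. Together with (D.2), this shows for large $T$ that the $2\times2$ matrix of $\mathcal Z_k$ has distinct singular values. By (D.1), all slices receive the same weights, so (2) amounts to thresholding this one matrix. Hence $\mathcal B_{k+1}\in\mathbb V$.

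The step length is at most $\bar\Delta=\sqrt{(F_\infty+1)/c_1}$. If $\varepsilon\le1/(T+\bar\Delta)$, then (D.3) gives $t>T+\bar\Delta$ at $\mathcal B_k$. So $\mathcal B_{k+1}\in\mathscr R$. By induction the run stays in $\mathscr R$, and Lemma D.1 applies.

Finally, let $d_3=1$. Any matrix $\mathcal B$ with the submatrix $M$ in these four positions satisfies $F(\mathcal B)\ge f(M)$, by interlacing of singular values. The same argument then works with the half-space $\mathscr R=\{t\ge T\}$, and gives an open set of initial values. ∎

**Proof of Theorem 4.** *Step 1: coordinates.* Split the entries of $\mathcal B$ into three groups:

- $t_j=\mathcal B(j,j,0)$ for $j<d$;
- the tube $a=\mathcal B(d,d,:)$;
- the vector $z$ of all remaining entries.

Let $z_0$ be the responses at the positions of $z$. Let $g(a)$ and $h(z)$ be the corresponding parts of $L_n$, so that $h(z)>0$ unless $z=z_0$.

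For a tube $x$ with Fourier coefficients $\tilde x_l$, write $|x|_*=d_3^{-1}\sum_l|\tilde x_l|$. Put $q=\nabla g(0)$ and $\beta=\max_l|\tilde q_l|$. Then $|\langle q,x\rangle|\le\beta|x|_*$, and (5) gives $\beta<\rho'(0)$.

With $\circledast$ denoting circular convolution, define

$$x_j=\mathcal B(d,j,:)\circledast\mathcal B(j,d,:),\qquad\kappa_j(z)=\langle q,x_j\rangle,\qquad e=\sum_{j<d}\frac{x_j}{t_j},\qquad\tau=\sum_{j<d}\frac1{|t_j|}.$$

For almost every response, $q\ne0$. Given such a $q$, each $\kappa_j(z_0)$ is a nonzero bilinear form in two other response tubes. Hence, almost everywhere, all $\kappa_j(z_0)$ are nonzero. Fix such a response, let $\varsigma_j$ be the sign of $\kappa_j(z_0)$, and put

$$\mathscr R=\{\|a\|\le\delta,\ \ \|z-z_0\|\le\delta,\ \ \varsigma_jt_j\ge T\text{ for all }j<d\}.$$

*Step 2: a lower bound.* The following estimates are uniform for bounded $(a,z)$ as $\tau\to0$.

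The leading $(d-1)\times(d-1)$ block of each Fourier slice is $\operatorname{diag}(t_j)+O(1)$, and its inverse is $\operatorname{diag}(1/t_j)+O(\tau^2)$. The Schur complement of this block is $\tilde a_l-\tilde e_l+O(\tau^2)$. The triangular factors in the block elimination are $I+O(\tau)$. Hence

$$\sigma_{d-1,l}\ge\frac1{2\tau},\qquad\sigma_{dl}=(1+O(\tau))\,|\tilde a_l-\tilde e_l|+O(\tau^2).\tag{D.4}$$

Put $F_\infty=g(0)+(d-1)(\bar\rho+\bar\ell/n)$. Rapid saturation gives

$$F-F_\infty=g(a)-g(0)+h(z)+\frac1{d_3}\sum_l\rho(\sigma_{dl})+o(\tau).$$

In particular, $F\to F_\infty$ when $a=0$, $z=z_0$ and $\tau\to0$.

Fix $w\in(\beta,\rho'(0))$. For small $\delta$ and large $T$, (D.4) shows that on $\mathscr R$ the penalty sum above is at least $w|a-e|_*-O(\tau^2)$. Taylor's formula gives

$$g(a)-g(0)\ge\langle q,e\rangle-\beta|a-e|_*-C\|a-e\|^2-O(\tau^2).$$

For small $\delta$ we also have $\langle q,e\rangle=\sum_j\kappa_j(z)/t_j\ge c\tau$ with $c>0$.

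The term $C\|a-e\|^2$ is absorbed by $\frac12(w-\beta)|a-e|_*$ when $\delta$ is small and $T$ is large. Since $\|e\|=O(\tau)$, we can fix $\delta$, $T$ and $c'>0$ such that

$$F-F_\infty\ge c'(\tau+\|a\|)+h(z)\quad\text{on }\mathscr R.\tag{D.5}$$

Thus $F_\infty=\inf_{\mathscr R}F$, and the infimum is not attained.

*Step 3: steps near the infimum are short.* Take any sequence of points $\mathcal B\in\mathscr R$ with $F(\mathcal B)\to F_\infty$. By (D.5), $\tau\to0$, $a\to0$ and $z\to z_0$. Let $\mathcal B^+$ be any accepted successor of $\mathcal B$, with last diagonal tube $a^+$. The difference $\mathcal D=\mathcal B^+-\mathcal B$ is bounded by Lemma A.1.

Comparing the values of (3) at $\mathcal B^+$ and $\mathcal B$ gives

$$\frac{\eta_{\min}}2\|\mathcal D\|^2\le-\langle L_n'(\mathcal B),\mathcal D\rangle+\frac1{d_3}\sum_{j,l}w_{jl}\big(\sigma_{jl}(\mathcal B)-\sigma_{jl}(\mathcal B^+)\big).$$

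Both $\ell'$ and $\rho'$ vanish at infinity, since $\ell$ and $\rho$ are bounded and monotone on $[0,\infty)$ with Lipschitz derivatives. So $L_n'(\mathcal B)$ tends to the tensor whose only nonzero tube is $q$, at position $(d,d)$. The first term on the right is therefore at most $\beta|a^+|_*+o(1)$.

For $j<d$ we have $w_{jl}\to0$, and the changes in the singular values are bounded. For $j=d$, applying (D.4) to both points gives

$$\sigma_{dl}(\mathcal B)\to0,\qquad w_{dl}\to\rho'(0),\qquad\sigma_{dl}(\mathcal B^+)=|\tilde a_l^+|+o(1).$$

The whole right side is thus at most $(\beta-\rho'(0))|a^+|_*+o(1)$. Hence $\mathcal D\to0$.

Consequently, for small $\varepsilon$, every point of the nonempty set $\{\mathcal B\in\mathscr R:F(\mathcal B)<F_\infty+\varepsilon\}$ is interior to $\mathscr R$, and all its successors lie in $\mathscr R$. This set is open, and runs that start in it stay in it. By Lemma D.1, they all escape. ∎
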